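# Weak ranking and the stratified two-sample problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Clémençon, Depecker and Vayatis proposed to test homogeneity by learning a scoring function on half of the data and applying the Mann-Whitney Wilcoxon test to the other half. We study how far the sample size of this procedure can be reduced. The feature space consists of $k$ known strata, the level sets of the scoring functions belong to a fixed VC class in each stratum, and the two densities are otherwise arbitrary. Our main result is a lower bound for all tests which the two-stage procedure matches up to constants. If some test detects an AUC of $1/2+\varepsilon/500$ from $n$ observations, then the procedure, with a suitable randomized ranking step and the tabulated critical value, detects an AUC of $1/2+\varepsilon$ from $Cn$ observations plus a number that does not depend on $k$. The constant $C$ depends only on the error probabilities. For scores that are affine on $\mathbb R^d$ in each stratum, and $k^{-1/(2d+4)}\le\varepsilon\le1/48$, we show that the optimal sample size is of order $k^{(2d+2)/(2d+3)}\varepsilon^{-(2d+4)/(2d+3)}$. At this size, for fixed $\varepsilon$ and growing $k$, no ranking method can guarantee an expected AUC above $1/2+o(1)$.

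## 1 Introduction

Two multivariate samples must often be compared when the population is divided into many strata, such as sites or categories, and the difference may take another form in each of them. Rank tests are attractive for this task because their critical values can be read from a table. Clémençon, Depecker and Vayatis [3] carried this advantage over to multivariate data. They learn a scoring function by maximizing the area under the ROC curve (AUC) on one half-sample, and run the Mann-Whitney Wilcoxon (MWW) test on the scores of the other. Their guarantee, like the nonasymptotic bounds of [4], rests on the learnt ranking being nearly optimal. With $k$ strata, the usual generalization bounds then call for a sample size at least proportional to $k$.

Testing can be much cheaper than learning. For a fixed separation, the sample size is of order $k^{2/3}$ on an alphabet of size $k$ [1, 16, 2], and $k^{4/5}$ for differences carried by $k$ unknown intervals [7]. It is $k^{6/7}$, up to logarithms, for $k$ unknown rectangles in a fixed dimension $d\ge2$ [6]. Learnt classifiers attain optimal testing rates in several specific models [10, 9]. The closest work is that of Gerber, Han and Polyanskiy [9], who show in particular that a balanced classifier attains the two-sample rate on a finite alphabet. For other models they use strongly unbalanced classifiers, with thresholds adapted to their variance. A tabulated Wilcoxon threshold offers no such adaptation. Moreover, a test based on the set with the largest difference in mass may need the square of the optimal sample size [14, Proposition 2.7]. It is therefore unclear how much the approach of [3] gives away.

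The aim of this paper is to settle the question for every stratified VC class, when the strata are known. Only constant factors are lost, in the sample size and in the separation, apart from an additive term that does not depend on $k$. The proof does not need to know the optimal rate: it turns the failure of the ranking step into a lower bound against all tests. We also compute the rate for affine scores in every dimension, in the range where it does not exceed $k$.

Section 2 states the problem, and Section 3 introduces ranking rules that do only slightly better than chance. The testing procedure and the main theorem are in Section 4. Section 5 treats affine scores. Proofs are collected in the Appendix.

## 2 The stratified two-sample problem

We first fix the notation and describe the alternatives.

**Probabilistic setup.** Let $(\mathcal X,dx)$ be a $\sigma$-finite measure space and $[k]=\{1,\dots,k\}$. Two independent i.i.d. samples of equal size are drawn from distributions $G$ and $H$ on $[k]\times\mathcal X$, and the null hypothesis is $\mathcal H_0:G=H$. All distributions have densities, on which no bound is imposed. We identify measures with their densities and write $\|\cdot\|$ for the $L_1$-norm. The error probabilities $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. We set
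$$K=\alpha^{-1/2}+5\beta^{-1/2},\qquad \tau=(1-\alpha-\beta)/3,\qquad p_m(\lambda)=e^{-\lambda}\lambda^m/m!.$$

**Alternatives.** Let $\mathcal C$ be a class of measurable subsets of $\mathcal X$ with finite VC dimension, containing $\emptyset$ and $\mathcal X$. We make the usual measurability assumption that each member is an almost everywhere limit of members of a countable subclass $\mathcal C_0$. Let $\mathcal S_k$ be the set of functions $s:[k]\times\mathcal X\to\mathbb R$ such that $\{x:s(j,x)>t\}\in\mathcal C$ for all $j$ and $t$. For independent $X^+\sim G$ and $X^-\sim H$,
$$\mathrm{AUC}(s)=\mathbb P\{s(X^+)>s(X^-)\}+\tfrac12\mathbb P\{s(X^+)=s(X^-)\}.$$
The alternatives considered are
$$\mathcal A_k(\varepsilon)=\Big\{(G,H):\ \sup_{s\in\mathcal S_k}\mathrm{AUC}(s)\ge\tfrac12+\varepsilon\Big\},\qquad 0<\varepsilon\le\tfrac12.$$
We denote by $n^*(k,\varepsilon)$ the least size of each sample for which some test of level $\alpha$, possibly randomized, has power at least $1-\beta$ throughout $\mathcal A_k(\varepsilon)$.

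**Measuring dissimilarity.** Any distribution $P$ on $\mathcal Z=\mathcal X\times\{-1,+1\}$ can be written
$$P(x,y)=\tfrac12\big(F_P(x)+y\Delta_P(x)\big),\qquad |\Delta_P|\le F_P,$$
where $F_P$ is its marginal on $\mathcal X$. We call $P$ *homogeneous* if $\Delta_P=0$, and write $\bar P$ for the homogeneous distribution with the same marginal as $P$. We put $\delta(P)=\sup_{C\in\mathcal C}\Delta_P(C)\in[0,1]$.

Draw a fair sign $Y$, then $(J,X)$ from $G$ if $Y=+1$ and from $H$ otherwise. Let $\pi_j=\mathbb P\{J=j\}$, let $P_j$ be the law of $(X,Y)$ given $J=j$, and let $\Delta_j=\Delta_{P_j}$. Strata with $\pi_j=0$ are ignored. On stratum $j$, the measure $G-H$ equals $2\pi_j\Delta_j$. The quantity $D(G,H)=\sum_j\pi_j\delta(P_j)$ satisfies
$$D(G,H)\le\sup_{s\in\mathcal S_k}\mathrm{AUC}(s)-\tfrac12\le2D(G,H).\tag{1}$$
Indeed, the indicator of $\bigcup_j\{j\}\times C_j$ has AUC equal to $1/2+\sum_j\pi_j\Delta_j(C_j)$. Conversely, $\mathrm{AUC}(s)-1/2$ is an average of numbers $(G-H)\{s>t\}$ and $(G-H)\{s\ge t\}$, each at most $2D(G,H)$.

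**Heuristics.** On samples of size $N$, the MWW test detects a score whose AUC exceeds $1/2$ by a large multiple of $N^{-1/2}$. This amounts to predicting about $\sqrt N$ labels. A general test might succeed with fewer, by inspecting only the rare configurations that carry information. However, each such configuration can be imitated by a homogeneous stratum. About $N$ imitations create fluctuations of order $\sqrt N$, which suggests that no test can do better. Our lower bound makes this precise.

## 3 Ranking slightly better than chance

Suppose that the training data form a Poisson process. Stratum $j$ receives $M_j\sim\mathrm{Poisson}(N\pi_j)$ i.i.d. points from $P_j$, independently of the other strata.

**Definition 1** (LOCAL RULE.) *A local rule is a sequence of measurable maps $f_m:\mathcal Z^m\times\mathcal X\to[-1,1]$, $m\ge0$. Its output $\hat f(j,x)$ is the value of $f_{M_j}$ at the training points of stratum $j$ and at $x$. Its advantage is*
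$$T=\sum_j\pi_jT_j,\qquad T_j=\int\hat f(j,x)\,\Delta_j(dx).$$

We use two kinds of rules. A rule is *damped* if $|f_m|\le2^{-m}$ for all $m$. The second kind is built from the following result, by which a bounded number of examples always suffices to beat chance.

**Proposition 1** *There are an integer $q\ge1$, a constant $c>0$ and a measurable map $g:\mathcal Z^q\times\mathcal X\to[-1,1]$, depending only on $\mathcal C$, such that for all $P$*
$$\psi(P):=\int g\,d(P^{\otimes q}\otimes\Delta_P)\ge c\,\delta(P)^{2q}.$$
*For half-spaces in $\mathbb R^d$ with Lebesgue measure, one may take $q=d+1$ and obtain $\psi(P)\ge\delta(P)^{d+2}/(8\cdot17^d)$.*

The *block rule* cuts the $m$ points of a stratum into $\lfloor m/q\rfloor$ disjoint blocks of size $q$ and averages $g/q$ over the blocks. It returns $0$ if $m<q$.

**Proposition 2** *Damped rules and the block rule satisfy $\mathrm{Var}(T)\le2/N$. For the block rule, with $c_q=1/(e\,q\,q!)$,*
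$$\mathbb E[T]\ge c_q\sum_j\pi_j\psi(P_j)\min(1,N\pi_j)^q\ge c_q\Big(\frac N{N+k}\Big)^q\Big(\sum_j\pi_j\psi(P_j)^{1/(q+1)}\Big)^{q+1}.\tag{2}$$

## 4 Optimality of the two-stage testing procedure

Each sample has size $2N$ and is split into two halves. The procedure is that of [3], with a local rule in place of empirical AUC maximization. Scores are randomized, which also removes ties.

---

RANK-SUM TEST BASED ON A LOCAL RULE

1. **Ranking.** Take independent $\mathrm{Poisson}(N/2)$ numbers of observations from the two first halves, shuffle them, and compute $\hat f$. If either number exceeds $N$, set $\hat f=0$. Independently for each observation $(j,x)$ of the second halves, draw a score uniformly from $[0,1]$ with probability $(1+\hat f(j,x))/2$, and uniformly from $[-1,0]$ otherwise.

2. **Rank-sum test.** Reject $\mathcal H_0$ if the Wilcoxon statistic of these scores strictly exceeds the $(1-\alpha)$-quantile of its tabulated null distribution.

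---

Under $\mathcal H_0$, the scores are conditionally i.i.d. and continuous, so the test has level $\alpha$. Its power is controlled by the mean advantage.

**Proposition 3** *If $\mathrm{Var}(T)\le2/N$ and $\mathbb E[T]\ge K/\sqrt N$, the power of the test is at least $1-\beta$.*

Let $n_W(k,\varepsilon)$ be the least value of $2N$ for which some local rule gives power at least $1-\beta$ throughout $\mathcal A_k(\varepsilon)$. By (1), (2), Proposition 1 and Jensen's inequality, the block rule satisfies
$$\mathbb E[T]\ge c'\varepsilon^{2q+2}\Big(\frac N{N+k}\Big)^q\quad\text{on }\mathcal A_k(\varepsilon),\tag{3}$$
where $c'>0$ depends only on $\mathcal C$. With Proposition 3, this shows that linear growth in $k$ is never needed.

**Corollary 1** *For fixed $\mathcal C$ and $\varepsilon$, we have $n_W(k,\varepsilon)=O(k^{2q/(2q+1)})$.*

This exponent need not be the best one. Our main result shows that, whatever the best rate is, the two-stage procedure attains it, up to a constant factor in the separation.

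**Theorem 1** (OPTIMALITY AMONG ALL TESTS.) *There are a constant $C$ depending only on $(\alpha,\beta)$, and a constant $C'$ depending only on $(\alpha,\beta,\mathcal C)$, such that for all $k\ge1$ and $0<\varepsilon\le1/2$,*
$$n^*(k,\varepsilon)\le n_W(k,\varepsilon)\le C\,n^*(k,\varepsilon/500)+C'\varepsilon^{-4q-4}.$$

**Remark 1** (THE ADDITIVE TERM.) The problem contains two-sample testing on the alphabet $[k]$. For fixed $\varepsilon$, the quantity $n^*(k,\varepsilon/500)$ therefore grows at least like $k^{2/3}$ [2], and the last term is negligible as $k\to\infty$.

**Remark 2** (THE RANKING STEP.) The rule in Theorem 1 comes from a separation argument and depends on $\mathcal C$, $k$, $N$ and $\varepsilon$. Its output need not belong to $\mathcal S_k$. We do not claim that it is efficiently computable, or that empirical AUC maximization has the same property.

**Remark 3** (ON THE PROOF.) Hiding a weak signal behind heavy homogeneous elements is a known device in distribution testing [1, 16, 2, 5]. Duality between procedures and mixing measures is developed in [15]. The difficulty here is that imitating a configuration of $m$ points has a cost exponential in $m$. We offset it by an exponential tilt of the mixing measure, which makes the signal decay geometrically in $m$ while preserving its cancellations.

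## 5 An example: affine scores

Let $\mathcal X=\mathbb R^d$ with Lebesgue measure, and let $\mathcal C$ consist of the open half-spaces, $\emptyset$ and $\mathbb R^d$. Then $\mathcal S_k$ contains all scores that are affine in each stratum.

The map $g$ is elementary here. Draw the hyperplane through the first $d$ points of a block. Give the label of the last point to every $x$ on the same side as that point, and give $0$ to all other $x$.

**Theorem 2** (EXACT ORDER.) *Let $d\ge1$ and $k^{-1/(2d+4)}\le\varepsilon\le1/48$, and put*
$$R=k^{\frac{2d+2}{2d+3}}\ \varepsilon^{-\frac{2d+4}{2d+3}}.$$
*There are constants $c,C>0$, depending only on $(d,\alpha,\beta)$, such that*
$$cR\le n^*(k,\varepsilon)\le n_W(k,\varepsilon)\le CR.$$
*The upper bound is attained by the block rule. The lower bound holds even if $\log dG/dH$ is known to be affine in each stratum.*

The lower limit on $\varepsilon$ says exactly that $R\le k$. The exponents of $k$ are $4/5,\ 6/7,\ 8/9,\dots$. The first two also occur for unknown intervals [7] and unknown rectangles [6]. For rectangles the exponent stays at $6/7$ in all higher fixed dimensions, whereas here it keeps increasing.

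Accurate ranking is impossible at this sample size. Let $\mathcal G$ be the set of pairs $(G,H)$ such that both give mass $1/k$ to every stratum, and their conditional laws in each stratum are Gaussian with a common covariance matrix and Mahalanobis distance $2$. Their optimal AUC is $\Phi(\sqrt2)\approx0.92$, where $\Phi$ is the standard normal distribution function, and it is attained in $\mathcal S_k$.

**Proposition 4** *Any scoring function $\hat s$, possibly randomized, learnt from two samples of size $N$ satisfies*
$$\inf_{(G,H)\in\mathcal G}\mathbb E[\mathrm{AUC}(\hat s)]\le\frac12+\Big(\frac{2N}k\Big)^{d+1}+\frac1k.$$

For fixed $\varepsilon$ and $N$ of order $R$, the right side is $1/2+O(N^{-1/2})$. Testing thus becomes possible just when the best guaranteed AUC reaches the scale of the Wilcoxon critical value.

## 6 Conclusion

For VC classes on known strata, the sample size used by the analysis of [3] can be reduced by a power of $k$ by changing only the ranking step. Data splitting, projection on the real line and the tabulated threshold together cost only constant factors, in the sense of Theorem 1. We have not treated partitions that must themselves be learnt, nor determined the rate for affine scores when $\varepsilon<k^{-1/(2d+4)}$.

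## Appendix A - Proof of Proposition 1

Write $F=F_P$ and $\Delta=\Delta_P$. Fix $C\in\mathcal C_0$ with $t=\Delta(C)>0$. Any set $C'$ with $F(C\triangle C')\le t/2$ has $\Delta(C')\ge t/2$. In both cases below $\psi\ge0$, and it suffices to prove the bound with $t$ in place of $\delta(P)$.

**General case.** We use the compression theorem of Moran and Yehudayoff [13] in the following form. There are an integer $\kappa\ge1$, a finite set $\Omega$ and sets $C_\omega(x_1,\dots,x_\kappa)$, $\omega\in\Omega$, with this property: for every $C\in\mathcal C_0$ and all $x_1,\dots,x_m$ with $m\ge\kappa$, some $C_\omega(x_{i_1},\dots,x_{i_\kappa})$ with $i_1<\dots<i_\kappa$ agrees with $C$ at all $m$ points. Here $\omega$ records the labels and the side information. Their reconstruction is a majority vote of outputs of a consistent learner. Choosing the first consistent member of $\mathcal C_0$ makes it jointly measurable.

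Take $q=\kappa+1$. For $z_i=(x_i,y_i)$, define
$$g(z_1,\dots,z_q;x)=\frac{y_q}{|\Omega|}\sum_\omega\mathbb I\{x_q\in C_\omega,\ x\in C_\omega\},\qquad C_\omega=C_\omega(x_1,\dots,x_\kappa).$$
Then $\psi(P)=|\Omega|^{-1}\sum_\omega\mathbb E[\Delta(C_\omega)^2]$. A union bound applied to $m$ i.i.d. points from $F$, as in [12], gives
$$1\le m^\kappa\sum_\omega\mathbb P\{F(C\triangle C_\omega)\le t/2\}+m^\kappa|\Omega|e^{-t(m-\kappa)/2}.$$
Let $m=\lceil A/t^2\rceil$ with $A\ge\kappa$, so that $tm\ge\sqrt m$. The last term is at most $1/2$ if $A$ is large enough in terms of $\kappa$ and $|\Omega|$. Hence $\psi(P)\ge t^2/(8|\Omega|m^\kappa)\ge ct^{2q}$.

**Half-spaces.** For the map $g$ of Section 5, $\psi(P)=\mathbb E[\Delta(C^+)^2+\Delta(C^-)^2]$, where $C^\pm$ are the two sides of the hyperplane through $d$ i.i.d. points from $F$. We use the sampling argument for linear programs, see [8].

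Write $C=\{w_0>0\}$ with $w_0$ affine and nonzero, and let $\sigma=\operatorname{sign}w_0$. Draw from $F$ first $d+1$ points, called anchors, and then $X_1,\dots,X_{m+1}$. Almost surely, they are in general position and $w_0$ vanishes at none of them.

For $I\subset[m+1]$, consider the affine functions $w$ such that $\sigma w\ge0$ at the anchors and at $X_i$, $i\in I$, and such that the values of $\sigma w$ at the anchors sum to $1$. They form a compact polytope in a $d$-dimensional affine space, containing a positive multiple of $w_0$. Its lexicographic maximum $w_I$ is a vertex. By general position, $w_I$ vanishes at exactly $d$ of the points that define the polytope.

By convexity, deleting a constraint that is slack at the maximum does not change the maximum. Hence at most $d$ indices $i$ satisfy $\sigma(X_i)w_{[m+1]\setminus\{i\}}(X_i)<0$. Exchangeability gives
$$\mathbb E\big[F(C\triangle\{w_{[m]}>0\})\big]\le d/(m+1).$$
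Take $m+1=\lceil4d/t\rceil$. With probability at least $1/2$, some $d$ of the first $m+d+1\le6d/t$ points span a hyperplane with a side $C'$ such that $\Delta(C')\ge t/2$. There are at most $(6e/t)^d\le(17/t)^d$ subsets of size $d$. A given subset thus has this property with probability at least $(t/17)^d/2$, and $\psi(P)\ge t^{d+2}/(8\cdot17^d)$. ∎

## Appendix B - Proofs of Propositions 2 and 3

**Proposition 2.** The $T_j$ are independent. For a damped rule,
$$\mathrm{Var}(T)\le\sum_j\pi_j^2\,\mathbb E[4^{-M_j}]=\sum_j\pi_j^2e^{-3N\pi_j/4}\le1/N.$$
For the block rule, given $M_j\ge q$, the variable $qT_j$ is an average of $\lfloor M_j/q\rfloor\ge(M_j+1)/(2q)$ independent variables in $[-1,1]$ with mean $\psi(P_j)$. If $M_j<q$, it is zero. In both cases the conditional mean of $(qT_j-\psi(P_j))^2$ is at most $2q/(M_j+1)$. Since $\mathbb E[1/(M_j+1)]\le1/(N\pi_j)$, we get $\mathrm{Var}(T)\le2/(qN)$.

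Next, $\mathbb E[T_j]=\psi(P_j)\mathbb P\{M_j\ge q\}/q$. With $a_j=\min(1,N\pi_j)$, monotonicity of Poisson tails gives $\mathbb P\{M_j\ge q\}\ge p_q(a_j)\ge a_j^q/(e\,q!)$. This is the first inequality in (2). The second follows from Hölder's inequality,
$$\sum_j\pi_j\psi(P_j)^{1/(q+1)}\le\Big(\sum_j\pi_j\psi(P_j)a_j^q\Big)^{1/(q+1)}\Big(\sum_j\pi_j/a_j\Big)^{q/(q+1)},$$
because $\sum_j\pi_j/a_j\le1+k/N$. ∎

**Proposition 3.** Since $T\le1$, the hypothesis implies $N\ge K^2\ge25/\beta$. By Chebyshev's inequality, one of the two Poisson numbers exceeds $N$ with probability at most $4/N\le\beta/3$. Outside this event, the training data coincide with the Poisson process of Section 3. Also, $T\ge(K-\sqrt{6/\beta})/\sqrt N$ except with probability $\beta/3$.

Given the training data, the normalized Mann-Whitney statistic $U\in[0,1]$ has mean $1/2+\frac14\int\hat f\,d(G-H)=1/2+T/2$. It is an average, over $N$ cyclic matchings, of means of $N$ independent indicators, so its variance is at most $1/(4N)$. The same bound holds under $\mathcal H_0$, so the critical value of $U$ is at most $1/2+1/(2\sqrt{\alpha N})$. Finally, $K-\sqrt{6/\beta}\ge\alpha^{-1/2}+\sqrt{3/\beta}$. Chebyshev's inequality then bounds the remaining probability of acceptance by $\beta/3$. ∎

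## Appendix C - A lower bound for random strata

We describe a stratum by a pair $(\lambda,P)$, meaning that it emits a $\mathrm{Poisson}(\lambda)$ number of i.i.d. points from $P$. Let $\rho_1$ and $\rho_0$ be finite measures on such pairs, with $\rho_0$ carried by homogeneous $P$. For $m\ge1$, $\emptyset\ne S\subset[m]$ and $x\in\mathcal X^m$, define
$$e_{m,S}(x)=\int p_m(\lambda)\prod_{i\in S}\Delta_P(x_i)\prod_{i\notin S}F_P(x_i)\,d\rho_1,\qquad w_m(x)=\int p_m(\lambda)\prod_{i=1}^mF_P(x_i)\,d\rho_0,$$
$$b_m=\Big\|\int p_m(\lambda)\,P^{\otimes(m-1)}\otimes\Delta_P\,d\rho_1\Big\|,\qquad \Xi=\sum_{m\ge1}\sum_{S\ne\emptyset}\int\frac{e_{m,S}^2}{w_m}\,dx,$$
with $0/0=0$. We have
$$\|e_{m,S}\|\le b_m.\tag{4}$$
Indeed, by symmetry we may suppose that $m\in S$. Then $e_{m,S}$ is obtained from the density defining $b_m$ by multiplying by $\prod_{i\in S\setminus\{m\}}y_i$ and summing over the labels.

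**Lemma 1** *Let $0<\theta\le1$ and $\ell\theta^2\ge600/\tau$. Suppose that $\rho_0+\rho_1$ has mass at most $k$, that $\Xi\le\tau^2$, and that*
$$2\ell\le\int\lambda\,d(\rho_0+\rho_1)\le3\ell,\qquad\int\lambda^2\,d(\rho_0+\rho_1)\le7\ell,$$
$$\int\lambda\,\delta(P)\,d\rho_1\ge\theta\ell,\qquad\Big|\int\lambda\,\Delta_P(\mathcal X)\,d\rho_1\Big|\le\sqrt\ell.$$
*Then $n^*(k,\theta/16)>\ell/8$.*

*Proof.* Draw $k$ independent strata $(\lambda_j,P_j)$ from $(\rho_0+\rho_1)/k$, putting the remaining probability on $\lambda=0$. In the first experiment we observe the points they emit. In the second, each $P_j$ is replaced by $\bar P_j$ beforehand.

Consider one stratum. On $\mathcal Z^m$, the densities of the observation in the two experiments differ by
$$k^{-1}2^{-m}\sum_{S\ne\emptyset}e_{m,S}(x)\prod_{i\in S}y_i,$$
and the second density is at least $k^{-1}2^{-m}w_m(x)$. The products of signs are orthogonal, so the $\chi^2$-divergence for one stratum is at most $\Xi/k$. The total variation distance between the two full experiments is therefore at most $\frac12(e^\Xi-1)^{1/2}\le\tau$.

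In the first experiment, given the strata, the positive and negative points form independent Poisson processes. Write their intensities as $\Lambda^+G$ and $\Lambda^-H$, where $G$ and $H$ are probability measures. Each of
$$\Lambda=\Lambda^++\Lambda^-=\sum_j\lambda_j,\qquad I=\Lambda^+-\Lambda^-=\sum_j\lambda_j\Delta_{P_j}(\mathcal X),\qquad B=\sum_j\lambda_j\delta(P_j)$$
has variance at most $7\ell$, and $|\mathbb E[I]|\le\sqrt\ell\le\theta\ell/8$. Hence, except with probability $(7+448+28)/(\ell\theta^2)$,
$$\ell\le\Lambda\le4\ell,\qquad|I|\le\theta\ell/4,\qquad B\ge\theta\ell/2.$$
For every set $E$, we have $\Lambda^+G(E)-\Lambda^-H(E)\le\frac\Lambda2(G-H)(E)+|I|$. Taking the supremum over $E=\bigcup_j\{j\}\times C_j$ gives $B\le\Lambda D(G,H)+|I|$. On the event above, $D(G,H)\ge\theta/16$, so $(G,H)\in\mathcal A_k(\theta/16)$ by (1). Moreover $\Lambda^\pm\ge3\ell/8$, so both labels occur at least $\ell/8$ times, except with probability $22/\ell$. The exceptional probabilities sum to at most $\tau$.

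Suppose that a test on samples of size $n\le\ell/8$ has level $\alpha$ and power at least $1-\beta$ on $\mathcal A_k(\theta/16)$. Apply it to $n$ randomly chosen points of each label, and accept if there are too few. The rejection probability is at least $1-\beta-\tau$ in the first experiment and at most $\alpha$ in the second. The difference is at least $2\tau$, a contradiction. ∎

The proof uses the power of the test only at pairs $(G,H)$ produced by this construction.

## Appendix D - Proof of Theorem 1

The first inequality is immediate. For the second, put $\eta=\tau^2/(175K^2)$. Let $N\ge C_1\varepsilon^{-4q-4}$, where $C_1$ is large enough in terms of $(\alpha,\beta,\mathcal C)$. Suppose that no local rule gives power $1-\beta$ throughout $\mathcal A_k(\varepsilon)$ at this $N$. We show that
$$n^*(k,\varepsilon/500)>\eta N/8.\tag{5}$$
This proves the theorem, since some rule must then succeed at every integer $N\ge\max\{C_1\varepsilon^{-4q-4},\,8n^*(k,\varepsilon/500)/\eta\}$.

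If $N>k$, the block rule succeeds by (3) and Proposition 3. Hence $N\le k$.

**Step 1: separation.** To each $(G,H)\in\mathcal A_k(\varepsilon)$ associate the vector $(v,u_0,u_1,\dots)$, where $v\ge0$ is the mean advantage of the block rule and
$$u_m=2^{-m}\sum_j\pi_j\,p_m(N\pi_j)\,P_j^{\otimes m}\otimes\Delta_j.$$
With the norm $|v|+\sum_m\|u_m\|$, these vectors lie in the $L_1$-space of a $\sigma$-finite measure.

Suppose that their convex hull is at distance at least $2K/\sqrt N$ from the origin. The Hahn-Banach theorem then gives $a\in[-1,1]$ and measurable functions $h_m$ with $|h_m|\le1$ such that
$$av+\sum_m\int h_m\,du_m\ge2K/\sqrt N\quad\text{throughout }\mathcal A_k(\varepsilon).$$
Average the damped rule $(2^{-m}h_m)_m$ and $a$ times the block rule. The resulting rule has $\mathbb E[T]\ge K/\sqrt N$ and $\mathrm{Var}(T)\le2/N$. It succeeds by Proposition 3, contrary to our assumption.

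Some finite convex combination therefore has norm less than $2K/\sqrt N$. Give each stratum $(\pi_j,P_j)$ of each pair in this combination the weight of that pair. This defines a finitely supported measure $\rho$ on pairs $(\pi,P)$, of mass at most $k$, with
$$\int\pi\,d\rho=1,\qquad\int\pi\,\delta(P)\,d\rho\ge\varepsilon/2,$$
$$\sum_m2^{-m}\Big\|\int\pi\,p_m(N\pi)\,P^{\otimes m}\otimes\Delta_P\,d\rho\Big\|<\frac{2K}{\sqrt N}.\tag{6}$$
The coordinate $v$ of the combination is also less than $2K/\sqrt N$. By Jensen's inequality, Proposition 1 and (2),
$$\Big(\int_{N\pi>1}\pi\,\delta(P)\,d\rho\Big)^{2q}\le\int_{N\pi>1}\pi\,\delta(P)^{2q}\,d\rho\le\frac{2K}{c\,c_q\sqrt N}\le(\varepsilon/4)^{2q}.$$
Consequently
$$\int_{N\pi\le1}\pi\,\delta(P)\,d\rho>\varepsilon/5.\tag{7}$$

**Step 2: reduction to a finite alphabet.** In $L_1$, the map $P\mapsto\delta(P)$ is $1$-Lipschitz and the map $P\mapsto P^{\otimes m}\otimes\Delta_P$ is $(m+1)$-Lipschitz. We may thus replace the finitely many $P$ by distributions with simple densities while keeping the strict inequalities (6) and (7). All of them are then constant on each of finitely many disjoint cells of finite positive measure, and vanish elsewhere. We treat these cells as the letters of a finite alphabet, a point mass at a letter standing for the uniform distribution on its cell.

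**Step 3: tilting.** Put $\ell=\eta N$. Let $\rho_1$ be the image of the measure $\frac12e^{-(1-\eta)N\pi}\,d\rho$ under $(\pi,P)\mapsto(\ell\pi,P)$. For $m\ge1$,
$$e^{-(1-\eta)N\pi}\,p_m(\eta N\pi)=\eta^m\,\frac{N\pi}m\,p_{m-1}(N\pi).$$
Together with (6), this identity gives
$$b_m\le(2\eta)^mK\sqrt N.\tag{8}$$
The mass of $\rho_1$ is at most $k/2$. Since $ue^{-(1-\eta)u}\le1$ for $u\ge0$, both $\int\lambda\,d\rho_1$ and $\int\lambda^2\,d\rho_1$ are at most $\ell$. By (7),
$$\int\lambda\,\delta(P)\,d\rho_1\ge\frac{\ell\varepsilon}{10e}\ge\frac{\ell\varepsilon}{28}.$$
Finally, $\lambda=\sum_mm\,p_m(\lambda)$, so (8) yields
$$\Big|\int\lambda\,\Delta_P(\mathcal X)\,d\rho_1\Big|\le\sum_mm\,b_m\le8\eta K\sqrt N\le\sqrt\ell.$$

**Step 4: homogeneous imitations.** Let $E_m=\sum_{S\ne\emptyset}|e_{m,S}|$. This is a permutation-invariant measure on words of length $m$, and $\|E_m\|\le2^mb_m$ by (4). Draw a word $x$ from $E_m/\|E_m\|$, or fix any word if $E_m=0$. Form the homogeneous stratum with $\lambda=m$ whose marginal is the empirical distribution of the letters of $x$. Let $\rho_0$ be the sum over $m\ge1$ of $\ell2^{-m}$ times the law of this stratum. Its mass is $\ell\le k/2$, and
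$$\int\lambda\,d\rho_0=2\ell,\qquad\int\lambda^2\,d\rho_0=6\ell.$$

The stratum built from $x$ emits a permutation of $x$ with probability at least $p_m(m)\,m!/m^m=e^{-m}$. Both $w_m$ and $E_m$ are permutation-invariant. Comparing their masses on each orbit gives, when $E_m\ne0$,
$$w_m\ge\ell\,(2e)^{-m}E_m/\|E_m\|.$$
Using $\sum_Se_{m,S}^2\le E_m^2$ and (8), we obtain
$$\Xi\le\sum_{m\ge1}\frac{(2e)^m\|E_m\|^2}{\ell}\le\frac{K^2}\eta\sum_{m\ge1}(32e\eta^2)^m\le64eK^2\eta\le\tau^2.$$

All hypotheses of Lemma 1 now hold with $\theta=\varepsilon/28$, the condition $\ell\theta^2\ge600/\tau$ being ensured by the choice of $C_1$. Since $\theta/16\ge\varepsilon/500$, inequality (5) follows. ∎

## Appendix E - Proofs of Theorem 2 and Proposition 4

Call $P$ *standard* if its label is fair and its two conditional laws are Gaussian with a common covariance matrix and Mahalanobis distance $2$. Then $\delta(P)=\Phi(1)-1/2>1/3$. The next lemma uses a diffuse prior, in the manner of the Hunt-Stein argument [11].

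**Lemma 2** *For every $\zeta>0$, there is a prior $\mu$ on standard distributions such that $\|\int P^{\otimes m}\otimes\Delta_P\,d\mu\|\le\zeta$ for all $0\le m\le d$.*

*Proof.* Let $Y$ be a fair sign, $W\sim\mathcal N(0,I_{d-1})$ and $\xi\sim\mathcal N(0,1)$, all independent. For $b\in\mathbb R^d$ and $\sigma\ne0$, set
$$X=\big(W,\ \langle b,(1,W)\rangle+\sigma(Y+\xi)\big).$$
The law of $(X,Y)$ is standard. Under the prior, $b\sim\mathcal N(0,e^{4L}I_d)$, the sign of $\sigma$ is fair, and $\log|\sigma|$ is uniform on $[0,L]$, independently.

Take $d+1$ observations and condition on all $W_i,Y_i,\xi_i$. The matrix $A$ with rows $(1,W_i)$ has rank $d$ almost surely. Let $v=v(A)$ be a unit vector orthogonal to its range. Write $(Y_i+\xi_i)_i=Ah+av$, where $a\ne0$ almost surely. The vector of last coordinates is $A(b+\sigma h)+\sigma av$.

The total variation distance between the laws of $(b+\sigma h,\sigma a)$ and $(b,\sigma)$ is at most $|h|e^{-L}+|\log|a||/L$, which tends to $0$ as $L\to\infty$. The vector $Ab+\sigma v$ does not involve the labels. By dominated convergence, the law of the $d+1$ observations is therefore within $o(1)$, in total variation, of a law under which the labels are independent fair signs, independent of the features. This proves the case $m=d$. Smaller $m$ follow by integrating out coordinates. ∎

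**Theorem 2, upper bound.** Put $r=d+2$, so that $R^{2r-1}=k^{2r-2}\varepsilon^{-2r}$ and $R\le k$. By (1), (2) and Proposition 1, the block rule has $\mathbb E[T]\ge c_d\,\varepsilon^r(N/(N+k))^{r-1}$ on $\mathcal A_k(\varepsilon)$, where $c_d>0$ depends only on $d$. If $N\ge C_2R$ with $C_2\ge1$, then
$$\sqrt N\,\mathbb E[T]\ge c_d\sqrt{C_2R}\;\varepsilon^r\Big(\frac R{2k}\Big)^{r-1}=c_d\,2^{1-r}\sqrt{C_2}.$$
This exceeds $K$ for large $C_2$, and Proposition 3 applies.

**Theorem 2, lower bound.** Let $\ell=c_1R$ with $c_1\le1/4$, and set $\theta=16\varepsilon$ and $\lambda_1=96\ell\varepsilon/k\le1/2$. Take $\mu$ from Lemma 2 with $\zeta=\lambda_1^{2r}$. For $P\sim\mu$, let $\rho_1$ be $k/2$ times the law of $(\lambda_1,P)$, and let $\rho_0$ be $2\ell$ times the law of $(1,\bar P)$. The mass condition and the four integral conditions of Lemma 1 hold, because $k\lambda_1/2=48\ell\varepsilon\le\ell$, $\delta(P)>1/3$ and $\Delta_P(\mathcal X)=0$.

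Put $Q_m=\int F_P^{\otimes m}d\mu$. Then $w_m=2\ell p_m(1)Q_m$ and $|e_{m,S}|\le\frac k2p_m(\lambda_1)Q_m$. By (4), $\|e_{m,S}\|\le\frac k2p_m(\lambda_1)\zeta_m$, where $\zeta_m=\zeta$ for $m<r$ and $\zeta_m=1$ otherwise. Hence
$$\Xi\le\frac{ek^2}{8\ell}\sum_{m\ge1}\frac{2^m\lambda_1^{2m}\zeta_m}{m!}\le\frac{3k^2\lambda_1^{2r}}\ell=3\cdot96^{2r}c_1^{2r-1}.$$
Choose $c_1$ so that this is at most $\tau^2$. We have $R\varepsilon^2=(k\varepsilon)^{(2r-2)/(2r-1)}$ and $k\varepsilon\ge k^{1-1/(2r)}$. Thus $\ell\theta^2\ge600/\tau$ for all $k\ge k_0(d,\alpha,\beta)$, and Lemma 1 gives $n^*(k,\varepsilon)>c_1R/8$. For $k<k_0$, we simply use $n^*(k,\varepsilon)\ge1\ge R/k_0$.

Every stratum in this construction is standard or homogeneous, so $\log dG/dH$ is affine in each stratum. ∎

**Proposition 4.** Draw $P_1,\dots,P_k$ independently from the prior of Lemma 2, and take $\pi_j=1/k$. Let $\Gamma$ be the kernel $\operatorname{sign}(\hat s(i,x)-\hat s(j,x'))$, averaged over the randomization of the scores if there is any. It is antisymmetric and bounded by $1$. Expanding $G\otimes H$ and using antisymmetry gives
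$$\mathrm{AUC}(\hat s)-\frac12=\frac1{k^2}\sum_{i,j}\iint\Gamma\big((i,x),(j,x')\big)\,\Delta_i(dx)\,F_{P_j}(dx').$$
The terms with $i=j$ contribute at most $1/k$. Given the training data, the $P_i$ remain independent. Each double integral with $i\ne j$ thus has expectation at most $\mathbb E\|\mathbb E[\Delta_i\mid\text{data}]\|$.

The strata and labels of the training points are independent of $P_1,\dots,P_k$. Suppose that stratum $i$ holds $m\le d$ points with labels $y$. Their features have density $2^mP_i^{\otimes m}(\cdot,y)$, so the conditional expectation of the last norm is at most $2^m\zeta$ by Lemma 2. The stratum holds more than $d$ points with probability at most $(2N/k)^{d+1}$, and the norm never exceeds $1$.

The prior average of $\mathbb E[\mathrm{AUC}(\hat s)]$ is therefore at most $1/2+1/k+(2N/k)^{d+1}+2^d\zeta$. Letting $\zeta\to0$ completes the proof. ∎

## References

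[1] T. Batu, L. Fortnow, R. Rubinfeld, W.D. Smith, and P. White. Testing that distributions are close. In *Proceedings of FOCS*, 2000.

[2] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *Proceedings of SODA*, 2014.

[3] S. Clémençon, M. Depecker, and N. Vayatis. AUC optimization and the two-sample problem. In *Advances in Neural Information Processing Systems 22*, 2009.

[4] S. Clémençon, M. Limnios, and N. Vayatis. A bipartite ranking approach to the two-sample problem. arXiv:2302.03592, 2023.

[5] I. Diakonikolas and D.M. Kane. A new approach for testing properties of discrete distributions. In *Proceedings of FOCS*, 2016.

[6] I. Diakonikolas, D.M. Kane, and S. Liu. Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154, 2023.

[7] I. Diakonikolas, D.M. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. In *Proceedings of FOCS*, 2015.

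[8] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.

[9] P.R. Gerber, Y. Han, and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[10] I. Kim, A. Ramdas, A. Singh, and L. Wasserman. Classification accuracy as a proxy for two-sample testing. *The Annals of Statistics*, 49(1):411–434, 2021.

[11] E.L. Lehmann and J.P. Romano. *Testing Statistical Hypotheses*. Springer, 2005.

[12] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[13] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[14] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

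[15] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[16] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40(6):1927–1968, 2011.
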